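# A BALLOT INEQUALITY FOR THE UNIFORM EMPIRICAL PROCESS INDEXED BY INTERVALS

Claude

*Autonomous unpublished manuscript*

The probability that the uniform empirical process, indexed by arcs of the circle, crosses a boundary is bounded in terms of one-dimensional ballot probabilities. For the Brownian bridge and any positive concave boundary this gives a single integral $\Lambda$ of a chi-squared tail with five degrees of freedom, an interval analogue of the Itô–McKean inequality. When $\Lambda<1$, its relative error is $O(1/\log(1/\Lambda))$ uniformly over all such boundaries. This order and the constant in the integral are best possible. A discrete form of the bound, with the same constant, holds at every sample size for convex lower bounds on spacings whose large deviation exponents are all at least 10. The Brownian result is applied to construct multiscale critical values without simulation.

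*AMS subject classifications.* Primary 60E15, 60G17; secondary 60G70, 62G30.

*Key words and phrases.* Ballot theorem, boundary crossing, spacings, Harris inequality, scan statistic.

## 1. The main results

Take $n\ge2$ independent uniform points on the circle obtained from $[0,1]$ by identifying its ends. Write $\Gamma_n(C)$ for the fraction of them in an arc $C$ and $|C|$ for its length. Put $U_n(C)=\sqrt n(\Gamma_n(C)-|C|)$, and let $U(C)$ be the increment over $C$ of a Brownian bridge. Set $\sigma(t)=\sqrt{t(1-t)}$. For a positive function $q$ on $(0,1)$ define

$$P(q)=P\big(U(C)>q(|C|)\text{ for some arc } C,\ 0<|C|<1\big).\tag{1.1}$$

Complementation changes the sign of $U(C)$. So if $q$ is symmetric about $\frac12$, then $P(q)$ is the probability that $|U(C)|/q(|C|)>1$ for some ordinary interval $C$.

Shorack and Wellner (1982) bounded such probabilities by blocking, at the price of a factor $24/\delta^3$ in front and $(1-\delta)^4$ in the exponent. For the process indexed by points they could compare their bound with one of Itô and McKean (1965), their (1.28), which loses nothing in the exponent. They remarked that they knew no exact analogue for intervals.

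For points, crossings of a line are governed by ballot theorems, such as that of Daniels (1945). We ask whether there is a ballot theorem for intervals: can the crossing probability be bounded at fixed $n$ by one-dimensional ballot probabilities, with no loss even in the leading constant? Inequality 1.1 below does this. We state its consequences first.

**The Brownian bridge.** Let $\chi_5^2$ be chi-squared with five degrees of freedom, and put

$$\Lambda(q)=\frac38\int_0^1 P\Big(\chi^2_5>\frac{q^2(t)}{t(1-t)}\Big)\frac{dt}{t^2(1-t)^2}.\tag{1.2}$$

**THEOREM 1.1.** *For every positive concave $q$ on $(0,1)$,*

$$P(q)\le\Lambda(q).\tag{1.3}$$

*There is an absolute constant $L$ such that, if also $\Lambda(q)<1$,*

$$P(q)\ge\Lambda(q)\Big(1-\frac{L}{\log(1/\Lambda(q))}\Big).\tag{1.4}$$

*If instead of concavity we assume that $q(t)/t$ is nonincreasing and $q(t)/(1-t)$ is nondecreasing, then $P(q)\le16\Lambda(q)$.*

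The last assertion covers the class $Q$ of Shorack and Wellner. No part of the theorem requires smoothness of $q$ or a lower cutoff on $|C|$.

REMARK ON (1.2). With $\varphi$ the standard normal density,

$$G(z)\equiv\int_z^\infty y^4\varphi(y)\,dy=\tfrac32P(\chi_5^2>z^2)\sim z^3\varphi(z).$$

Thus, near $t=0$, (1.2) is the integral in the test of Chung, Erdős and Sirao (1959), now with its exact constant. One degree of freedom comes from $U(C)$, and two from each free endpoint.

REMARK ON (1.4). For constant $q=\lambda\to\infty$, Kuiper's (1960) formula and Laplace's method give

$$P(q)=(8\lambda^2-2+o(1))e^{-2\lambda^2},\qquad \Lambda(q)=(8\lambda^2+10+o(1))e^{-2\lambda^2}.$$

Hence $1-P/\Lambda\sim3/\log(1/\Lambda)$. Neither the constant $3/8$ nor the order of the error in (1.4) can be improved.

**Finite samples.** A *sample arc* is a half-open arc whose endpoints are sample points. Let $D_k$ be the least length of a sample arc containing $k$ points. For real $c_0,\dots,c_n$ put

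$$P_n(c)=P(D_k<c_k\text{ for some }1\le k<n).$$

Outside this event, every arc with more than $k$ points has length at least $c_k$, and every arc with fewer than $k$ points has length at most $1-c_{n-k}$. So $P_n(c)$ controls deviations in both directions. Define

$$K(t,h)=t\log\frac th+(1-t)\log\frac{1-t}{1-h},\qquad z_k^2=2nK(k/n,c_k),$$

with $z_k=\infty$ if $c_k\le0$, and

$$\Lambda_n(c)=\frac3{8n}\sum_{k=1}^{n-1}\frac{P(\chi_5^2>z_k^2)}{\sigma^4(k/n)}.\tag{1.5}$$

**THEOREM 1.2.** *Let $c_0,\dots,c_n$ be a convex sequence with $c_0\le0$ and $c_n\le1$. If $z_k^2\ge20$ for $1\le k<n$, then*

$$P_n(c)\le\Lambda_n(c).\tag{1.6}$$

*The constant $3/8$ in (1.5) cannot be lowered.*

Two examples explain the convexity assumption. For positive concave $q$, the sequence $c_k=k/n-q(k/n)/\sqrt n$ is convex, and the event is that $U_n(C)>q(\Gamma_n(C))$ for some sample arc. Since $K$ is jointly convex, the lower boundary of a level set of the likelihood ratio $nK$ is also convex.

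**The ballot inequality.** Let $V_1<\dots<V_{k-1}$ be the order statistics of $k-1$ uniform variables. For $x\ge1$ and $0\le y\le1$ put

$$\begin{aligned}a_k(x)&=P(V_m\le mx/k\text{ for all }m)=1-\sum_{m=1}^{k-1}\frac1m\binom{k-1}{m-1}\Big(\frac{mx}k\Big)^{m-1}\Big(1-\frac{mx}k\Big)_+^{k-m},\\ b_k(y)&=P(V_m\ge my/k\text{ for all }m)=1-(1-1/k)y.\end{aligned}\tag{1.7}$$

These formulas are due to Chang (1955) and Daniels (1945), respectively. Let $f_{nk}$ be the Beta$(k,n-k)$ density.

**INEQUALITY 1.1.** *Let $c_0\le0$ and $c_1,\dots,c_n\le1$ be arbitrary, and set*

$$\mu_k=\max_{j<k}\frac{c_k-c_j}{k-j},\qquad \nu_k=\Big(\min_{j>k}\frac{c_j-c_k}{j-k}\Big)^+.$$

*Then*

$$P_n(c)\le n\sum_{k=1}^{n-1}\int_0^{c_k^+}a_k\Big(\frac{k\mu_k}h\Big)^2\,b_{n-k}\Big(\frac{(n-k)\nu_k}{1-h}\Big)^2f_{nk}(h)\,dh.\tag{1.8}$$

This is the union bound improved by four ballot factors, one for each side of each endpoint. It needs neither convexity nor a condition on $z_k$. It should be preferred to (1.6) when arcs with few points dominate. We do not claim a finite-sample counterpart of (1.4).

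**Earlier work.** The leading term $z^3\varphi(z)/(4t^2)$ of the integrand in (1.2) is known from asymptotic theory. See Siegmund (1988), Loader (1991) and Siegmund and Venkatraman (1995) for scan statistics, Chan and Lai (2006) for general Gaussian fields and integral tests, and Bai (2018) for particular boundaries for bridge increments. Ying and Zhou (2019) give limit laws for scans of uniform samples. Those results describe limits, under regularity conditions on the boundary.

Nonasymptotic bounds have come from chaining, as in Dümbgen and Spokoiny (2001), or from Bonferroni's inequality on a sparse family of intervals, as in Walther and Perry (2022). Accurate critical values over all intervals are usually simulated; see Köhne and Mies (2025). What is new here is that the asymptotically exact expression can be taken to be an upper bound, also at finite $n$, and that its error is uniform over all concave boundaries.

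Replacing a boundary by a tangent goes back to Strassen (1967); see Lerche (1986). Products of ladder probabilities already occur in the formulas of Siegmund and Loader. We obtain an inequality because the conditions at the two ends of an extremal arc are negatively correlated. The last step of the proof of (1.4) is a form of the double sum method of Pickands (1969).

## 2. An application

Put $s=\log(t/(1-t))$, so that $dt=\sigma^2ds$, and regard $z=q/\sigma$ as a function of $s$. Primes on $q$ refer to $t$, and primes on $z$ to $s$. Differentiation gives

$$q'=\frac{z'+(\frac12-t)z}{\sigma},\qquad dq'=\frac{(z''-z/4)\,ds}{\sigma}.\tag{2.1}$$

Thus $q$ is concave exactly when $z''\le z/4$ in the sense of distributions. Also

$$\Lambda(q)=\int_{-\infty}^\infty\lambda(s)\,ds,\qquad\lambda=\frac{G(z)}{4\sigma^2}.\tag{2.2}$$

Since $\lambda(s)$ depends only on $z(s)$, we may prescribe how the bound on the error probability is shared among scales, and solve for the boundary.

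**THEOREM 2.1.** *Let $g$ be a positive, even, $C^2$ probability density with $(\log g)''\ge-\frac12$. For $0<\alpha\le0.8$ define $z_\alpha>0$ by*

$$P(\chi_5^2>z_\alpha^2)=\tfrac83\,\alpha\,\sigma^2g(s).$$

*Then, with $\sigma$ and $z_\alpha$ evaluated at $t=|C|$,*

$$\alpha\Big(1-\frac L{\log(1/\alpha)}\Big)\le P\big(|U(C)|>\sigma z_\alpha\text{ for some interval }C\big)\le\alpha.$$

PROOF. By (2.2), $\Lambda=\alpha$, so only concavity needs checking. Integrating $g(s+y)\ge g(s)\exp(y(\log g)'(s)-y^2/4)$ over $y$ gives $g\le(4\pi)^{-1/2}$. Hence $\frac83\alpha\sigma^2g<0.151<P(\chi_5^2>8)$, and $z_\alpha^2\ge8$.

The function $y^4\varphi(y)$ is log-concave on $(0,\infty)$. So $\Psi=-\log G$ is convex and $\Psi'(z)\ge z-4/z$. Differentiate $\Psi(z_\alpha)=-\log(4\alpha\sigma^2g)$ twice to get

$$\Psi'(z_\alpha)z_\alpha''\le2\sigma^2+\tfrac12\le1.$$

Therefore $z_\alpha''\le z_\alpha/(z_\alpha^2-4)\le z_\alpha/4$. ∎

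The Cauchy density $g(s)=2/(\pi(4+s^2))$ qualifies. It gives $z_\alpha^2=2\log(1/t)+7\log\log(1/t)+O(1)$ as $t\downarrow0$.

Theorem 1.1 also calibrates existing statistics. Consider the additive penalty $H=(2\log(e/\sigma^2))^{1/2}$ of Dümbgen–Spokoiny type. It satisfies $H''\le1/(2H)\le H/4$, so $z=u+H$ gives a concave boundary for every $u\ge0$. With $H_0=(2\log4e)^{1/2}$, Laplace's method in (2.2) yields, as $u\to\infty$,

$$P\Big(\sup_C\Big\{\frac{|U(C)|}{\sigma}-H\Big\}>u\Big)\sim\sqrt{2H_0}\,(u+H_0)^{5/2}e^{-(u+H_0)^2/2}.$$

## 3. Proof of the inequalities

PROOF OF INEQUALITY 1.1. Suppose the event occurs. Among all sample arcs choose one that maximizes $c_k-h$, where $k$ is its number of spacings and $h$ its length. Then $h<c_k$. Compare it with the arcs obtained by deleting or adjoining $m$ spacings at one end. Maximality gives:

(a) for $m<k$, the first $m$ and the last $m$ spacings of the arc each total at most $m\mu_k$;

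(b) for $m<n-k$, the first $m$ and the last $m$ spacings of its complement each total at least $m\nu_k$.

Now fix $k$ and one of the $n$ sample points, and consider the arc of $k$ spacings starting there. Its length $h$ has density $f_{nk}$. Given $h$, the $k-1$ points inside and the $n-k-1$ points outside are independent uniform samples.

The first condition in (a) is decreasing in each interior point, and the second is increasing. By reflection, each has probability $a_k(k\mu_k/h)$. Harris's (1960) inequality says that an increasing and a decreasing event of independent variables are negatively correlated. So (a) has probability at most $a_k(k\mu_k/h)^2$. In the same way, (b) has probability at most $b_{n-k}((n-k)\nu_k/(1-h))^2$.

The arguments lie in the ranges of (1.7), because $k\mu_k\ge c_k>h$ and $(n-k)\nu_k\le1-c_k$. Integrate over $h$ and sum over $k$ and the starting point. ∎

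To obtain closed forms we need a bound on $a_k$ with a second-order term.

**INEQUALITY 3.1.** *For $x\ge1$, the number $A=a_k(x)$ satisfies*

$$A+\frac{A^2}{12}\le2\Big(1-\frac1x\Big)+\frac1k+\frac1{12k^2}.\tag{3.1}$$

PROOF. Put $b=k(1-1/x)$. By continuity we may assume that $b$ is not an integer. Let $(E_1,\dots,E_k)$ be uniform on the simplex with sum $k-b$. Extend it periodically, and let $S$ be the walk with steps $1-E_i$. Call $i$ a *record* if $S_j>S_i$ for all $j>i$, and let $N\ge1$ be the number of records per period. Then $A$ is the probability that $0$ is a record, so $A=EN/k$.

Consecutive records cut the walk into blocks. A block is characterized by having positive total rise, which all its proper partial sums exceed. Its rise is therefore $1-\omega$ for some $0<\omega<1$. By Daniels' formula applied from the right end, the blocks with $j+1$ steps and this rise have volume

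$$v_j(\omega)=\omega(\omega+j)^{j-1}/j!.$$

Abel's identity states that $\sum_jv_j(\omega)v_{J-j}(\omega')=v_J(\omega+\omega')$. Let $I_g$ be the density of a sum of $g$ uniform variables. Summing over the lengths of $g$ blocks and integrating over their rises gives

$$\frac gkP(N=g)=P(0\text{ is a record},\,N=g)=\frac{I_g(b)\,v_{k-g}(g-b)}{(k-b)^{k-1}/(k-1)!}.$$

Equivalently,

$$P(N=g)=w_g\Big(1-\frac bg\Big)I_g(b),\qquad w_g=\prod_{i=0}^{g-1}\frac{k-i}{k-b}.\tag{a}$$

Now $(1-b/g)I_g(b)$ is the probability that the partial sums of independent uniforms first exceed $b$ at step $g$. Indeed, given that $g$ uniforms sum to $b$, the last has mean $b/g$. These numbers sum to one. Hence $E(1/w_N)\le1$, and Jensen's inequality gives $E\log w_N\ge0$.

For $0\le i<k$,

$$(k-b)\log\frac{k-i}{k-b}=b-i-\int_{k-b}^{k-i}\frac{y-(k-b)}y\,dy\le b-i-\frac{(b-i)^2}{2k}.$$

Since $\sum_{i<N}(b-i)^2\ge N(N^2-1)/12$, it follows that

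$$E\Big[N\Big(b-\frac{N-1}2-\frac{N^2-1}{24k}\Big)\Big]\ge0.$$

The function of $N$ in brackets is concave on $[0,\infty)$, so it is nonnegative at $EN=kA$. This is (3.1). ∎

Fix $1\le k<n$ and $0<h<t=k/n$. Write $l=n-k$, $M=kl/n$, and

$$u=\frac ht,\quad v=\frac{1-h}{1-t},\quad w=v-u,\quad\rho=\frac uv,\quad\eta=2(1-\sqrt\rho),\quad\zeta=\frac{\sqrt{2K(t,h)}}{\sigma(t)}.$$

Then $u=1-(1-t)w$, $v=1+tw$ and $1/v=1-t(1-\rho)$. With $t$ fixed,

$$\zeta\,d\zeta=\frac{w\,dw}{uv}=w\,d\log(1/\rho).\tag{3.2}$$

**PROPOSITION 3.1.** *Let $x\ge1$ and $\rho x\le y\le1$. Put $A=a_k(x)$, $B=b_l(y)$ and $p=\sqrt{2AB}$. Then*

$$v\eta^4\le\zeta^3w,\tag{3.3}$$

$$p\le\eta+2/M,\tag{3.4}$$

$$p^4\le\zeta^3w\quad\text{if }M\zeta^2\ge20.\tag{3.5}$$

PROOF. Let $d=\eta/2$. Since $w=v(1-\rho)\ge1-\rho$, integrating (3.2) gives

$$\zeta^2\ge2\Big(\log\frac1\rho-1+\rho\Big)=\eta^2\Big(1+\sum_{j\ge1}\frac{d^j}{j+2}\Big)\ge\eta^2(1-d/2)^{-2/3}.$$

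The last step compares coefficients, using $\frac23\,2^{-j}\le1/(j+2)$ for $j\ge1$. As $w=v\eta(1-d/2)$, this proves (3.3).

Add $2B\le2-2(1-1/l)\rho x$ to (3.1) and maximize the right side over $x$. Using $1-\sqrt{1-1/l}\le1/(2l-1)$, we get

$$A+2B+\frac{A^2}{12}\le2\eta+\delta,\qquad\delta=\frac1k+\frac1{12k^2}+\frac4{2l-1}.$$

Since $A\le1$, the left side equals

$$2p+\frac{(A-p)^2}A+\frac{A^2}{12}\ge2p+(A-p)^2+\frac{A^2}{12}\ge2p+\frac{p^2}{13}.$$

Thus

$$2p+p^2/13\le2\eta+\delta.\tag{a}$$

This gives (3.4), because $1/M=1/k+1/l$.

Suppose now that $M\zeta^2\ge20$ but $\zeta^3w<p^4$. Note that $p^4\le4$. We claim that $\zeta\le2w$. If $w\ge0.9$, then $(\zeta/w)^3<4/w^4<8$. If $w<0.9$, then (3.2) and $uv\ge1-w$ give

$$(\zeta/w)^2\le2w^{-2}\int_0^w\frac{y\,dy}{1-y}.$$

The right side is increasing in $w$, and is less than $3.5$ at $0.9$. The claim follows.

Therefore $\zeta^4<2p^4$, and $1/M\le\zeta^2/20\le p^2/14\le1/7$. In particular $k,l\ge8$. Since $1/k=(1-t)/M$ and $1/l=t/M$,

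$$\delta\le\frac{p^2}{14}\big(1.02(1-t)+2.14t\big)\le\frac{p^2}{13}+0.08\,tp^2.$$

By (a), $\eta\ge p(1-0.04tp)\ge0.94p$. Then (3.3) gives $p^4>v\eta^4\ge vp^4(1-0.16tp)$, that is,

$$1-0.16tp<1/v=1-t(1-\rho).$$

Hence $0.16p>1-\rho\ge\eta/2\ge0.47p$, a contradiction. ∎

## 4. Proof of the theorems

PROOF OF THEOREM 1.2. Use the notation of Proposition 3.1, and let $z=\sqrt M\zeta=\sqrt{2nK(t,h)}$. Stirling's bound $\binom nkt^k(1-t)^l\le(2\pi M)^{-1/2}$ and (3.2) give

$$f_{nk}(h)\,|dh|\le\sqrt M\,\varphi(z)\frac{dw}{uv}=\frac\zeta w\,\varphi(z)\,dz.$$

So whenever $c_k\le k/n$ for all $k$,

$$n\sum_k\int_0^{c_k^+}\frac{\zeta^3w}4f_{nk}(h)\,dh\le\sum_k\frac{nG(z_k)}{4M^2}=\Lambda_n(c).\tag{4.1}$$

Under the hypotheses, convexity gives $c_k\le k/n$ and $\mu_k\le\nu_k$. Thus $x=k\mu_k/h$ and $y=l\nu_k/(1-h)$ satisfy $\rho x\le y$. The product of ballot factors in (1.8) is $p^4/4$, and (3.5) and (4.1) prove (1.6).

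For sharpness, take $c_k=k/n-\lambda/\sqrt n$ with $\lambda\ge\sqrt5$. Then $z_k^2\ge4\lambda^2\ge20$ by Pinsker's inequality. The next proof shows that $\liminf P_n(c)\ge P(q)$ and $\Lambda_n(c)\to\Lambda(q)$ for $q=\lambda$. Finally, $P(q)/\Lambda(q)\to1$ as $\lambda\to\infty$. ∎

PROOF OF THE UPPER BOUNDS IN THEOREM 1.1. Under either hypothesis, $q$ extends continuously to $[0,1]$. Replacing $q$ by $q+\delta$ and later letting $\delta\downarrow0$, we may assume $q\ge\delta>0$. Put $c_k=k/n-q(k/n)/\sqrt n$.

In a construction with $U_n\to U$ uniformly, an arc on which $U$ strictly exceeds the boundary is approximated by sample arcs. Fatou's lemma gives

$$P(q)\le\liminf P_n(c).\tag{a}$$

We have $K(t,t-\Delta)\ge\Delta^2/(2(\sigma^2+\Delta))$ for $0<\Delta<t$, and $\sigma^2(k/n)\ge1/(2n)$. It follows that $z_k^2\ge\gamma/\sigma(k/n)$ for some $\gamma=\gamma(\delta)>0$. Also $z_k-q(k/n)/\sigma(k/n)\to0$ uniformly for $k/n$ in compact subsets of $(0,1)$. By bounded convergence,

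$$\Lambda_n(c)\to\Lambda(q),\qquad r_n\equiv4n\sum_kM^{-4}e^{-z_k^2/2}=O(n^{-2}).\tag{b}$$

Let $q$ be concave. Insert (3.4) in (1.8) and apply Minkowski's inequality. Bound the term in $\eta$ by (3.3) and (4.1). Bound the term in $2/M$ by Chernoff's inequality $\int_0^{c_k^+}f_{nk}\le e^{-z_k^2/2}$. The result is

$$P_n(c)^{1/4}\le\Lambda_n(c)^{1/4}+r_n^{1/4}.\tag{c}$$

With (a) and (b), this proves (1.3).

Under the second hypothesis, $c_k/k$ and $(1-c_k)/(n-k)$ are nondecreasing. For $0<h<c_k$ we therefore have $\nu_k\ge h/k$ and $\mu_k\le(1-h)/l$, that is, $y\ge\rho$ and $x\le1/\rho$. Now (3.1), (1.7) and $1-\rho\le\eta$ give $A\le2(\eta+1/M)$ and $B\le\eta+1/M$. So (c) holds with its right side doubled, and $P(q)\le16\Lambda(q)$. ∎

PROOF OF (1.4). The symbols $\lesssim$, $\asymp$ and $O$ hide absolute constants, and $\gamma$ denotes a positive absolute constant that may change. By enlarging $L$, we may assume that $\Lambda$ is as small as we please.

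The function $q$ is a decreasing limit of concave polygons $q_j$ that are positive on $[0,1]$. We have $P(q)\ge P(q_j)$ and $\Lambda(q_j)\uparrow\Lambda(q)$. So we may assume that $q$ is such a polygon. We shall count local maxima above the boundary, and show that there is rarely more than one.

*Step 1: the boundary.* Use the variable $s$ of Section 2. Put $\theta=2z'/z$, and let $\kappa$ be the nonnegative measure $z/4-z''$. Linear functions of $t$ correspond to combinations of $e^{\pm s/2}$. Since $q$ is positive and lies below its tangents,

$$z(s+y)\le z(s)\big(\cosh(y/2)+\theta(s)\sinh(y/2)\big),\qquad|\theta|\le1.\tag{a}$$

By (2.1),

$$\frac qt-q'=\frac{(1-\theta)z}{2\sigma},\qquad\frac q{1-t}+q'=\frac{(1+\theta)z}{2\sigma},\qquad-dq'=\frac{d\kappa}\sigma.\tag{b}$$

From (a) and (2.2), $\Lambda\ge2G(2z(s))$ for every $s$. Hence $z_*=\inf z$ satisfies

$$z_*^2\gtrsim\log(1/\Lambda).\tag{c}$$

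Let $\psi=\varphi(z)/\sigma^2$, so that $\lambda\asymp z^3\psi$. The function $z'\psi$ vanishes at $\pm\infty$. Integrating its differential gives

$$\int\psi\,d\kappa+\int\psi zz'^2\,ds=\int\psi\Big(\frac z4-(1-2t)z'\Big)ds\le\int z\psi\,ds.$$

Therefore

$$\int\lambda z^{-3}\,d\kappa+\int\theta^2\lambda\,ds\lesssim\Lambda/z_*^2.\tag{d}$$

Fix $\beta=10^{-3}$ and $\varepsilon=\beta^2/100$. Call $s$ *good* if $|\theta|\le\beta$ almost everywhere within distance $4\varepsilon$ of $s$. If $s$ is not good, apply (a) at a nearby point where $|\theta|>\beta$, moving downhill by $\beta/2\le|y|\le\beta$. This shows that $z\le(1-\beta^2/6)z(s)$ on an interval of length $\beta/2$ within distance 1 of $s$. Thus $\lambda(s)\lesssim e^{-\gamma z_*^2}\int_{s-1}^{s+1}\lambda$, and

$$\int_{\text{not good}}\lambda\,ds\lesssim e^{-\gamma z_*^2}\Lambda.\tag{e}$$

*Step 2: the mean number of peaks.* Put $X(C)=U(C)-q(|C|)$. Call $C$ a *peak* if $X(C)>0$ and $X(C)>X(C')$ for every other arc with $|C\triangle C'|\le\varepsilon\sigma^2(|C|)$. Such arcs $C'$ arise by moving the endpoints of $C$ a total distance at most $\varepsilon\sigma^2$. Let $W$ be the number of peaks. We show that

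$$EW\ge\Lambda\big(1-O(z_*^{-2})\big).\tag{f}$$

We use two standard facts about a Brownian bridge $Y$ on $[0,\ell]$ with given end values; see Shepp (1979) and Asmussen, Glynn and Pitman (1995). First, the place $x$ and value $m$ of its minimum have joint law

$$2\Big(\frac{Y(0)-m}x\Big)^+\Big(\frac{Y(\ell)-m}{\ell-x}\Big)^+dx\,P(Y(x)\in dm).\tag{g}$$

Second, given $(x,m)$, the two parts of the path seen from the minimum are independent three-dimensional Bessel bridges starting at 0.

Let $R$ be such a bridge from $0$ to $d\ell$ in time $\ell$. Then $R(u)/u$ has the law of the norm of a three-dimensional Brownian motion, started at distance $d$ from the origin and evaluated at time $1/u-1/\ell$. The law of the hitting time of a ball gives, for $0\le\omega<d$ and $u_0\ge0$,

$$P\big(R(u)\le\omega u\text{ for some }u>u_0\big)\le\frac\omega d\,e^{-(d-\omega)^2u_0/2}.\tag{h}$$

Parametrize the arcs $C=(x,y]$ by $x$ and $t=y-x$. Partition the arcs with good $s$ into countably many Borel sets with two properties. On each set $q'$ is a constant $\mu$, and fixed points $\tau,\tau'$ lie in the middle thirds of $C$ and of its complement.

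Consider one such set. Extend $U$ periodically, put $Y(r)=U(r)-\mu r$, and take $\tau'-1<x<\tau<y<\tau'$. Given the increments of $Y$ over $[\tau'-1,\tau]$ and $[\tau,\tau']$, these two stretches are independent bridges. By (g), the minimizer $x$ on the first, the maximizer $y$ on the second, and the increments of $Y$ between the five points have joint law

$$4d_1^+d_2^+d_3^+d_4^+\,dx\,dy\times(\text{the unconditioned law of these increments}).\tag{i}$$

Here the $d_i$ are the four chord slopes of $Y$ between consecutive points, signed as for a fall, a rise, a rise and a fall.

Under the unconditioned law, given $U(C)=h>q(t)$, the $d_i$ are jointly Gaussian with variances at most $3/\sigma^2$. The means are $h/t-\mu$ for $d_2,d_3$, and $h/(1-t)+\mu$ for $d_1,d_4$. By (b), they are at least $(1-\theta)z/(2\sigma)$ and $(1+\theta)z/(2\sigma)$, respectively. So each $d_i$, divided by its mean, has variance $O(z^{-2})$. Expanding the product and using a Gaussian tail bound gives

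$$E\Big[4d_1d_2d_3d_4;\ \min_id_i\ge\frac z{3\sigma}\ \Big|\ h\Big]\ge\frac{z^4(1-\theta^2)^2}{4\sigma^4}\big(1-O(z^{-2})\big).\tag{j}$$

Condition now on the variables in (i), with $h>q(t)$ and $\min d_i\ge z/(3\sigma)$. Let $R_1,\dots,R_4$ be the Bessel bridges issuing from the two extrema. If the endpoints are moved outward by signed amounts $u_1,u_2$, then $X$ decreases by

$$R_i(|u_1|)+R_j(|u_2|)-\Delta(u_1+u_2),\qquad\Delta(u)=q(t)+\mu u-q(t+u),$$

for the appropriate $i,j$. Let $\omega(u)$ be the variation of $q'$ on $[t-2u,t+2u]$. By convexity of $\Delta$,

$$\Delta(u_1+u_2)\le\tfrac12\Delta(2u_1)+\tfrac12\Delta(2u_2)\le|u_1|\omega(|u_1|)+|u_2|\omega(|u_2|).$$

So $C$ is a peak provided $R_i(u)>u\omega(u)$ for all $i$ and all $0<u\le\varepsilon\sigma^2$.

For these $u$, (b) gives

$$\omega(u)\le\frac2\sigma\,\kappa\{s':|s'-s|\le3u/\sigma^2\}\le\frac z{6\sigma},$$

the last step because $s$ is good. Split the range of $u$ at the points $j\sigma^2/z^2$, $j\ge0$. On the $j$th piece apply (h), with $\omega$ evaluated at the right end; the exponential factor is at most $e^{-j/72}$. Summing, the conditional probability that $C$ is not a peak is $O(F(s))$, where

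$$F(s)=\frac1{z(s)}\int_{|s'-s|\le3\varepsilon}e^{-z(s)^2|s'-s|/216}\,\kappa(ds').$$

For good $s$ and $|s'-s|\le3\varepsilon$ we have $z(s')\asymp z(s)$ and $\lambda(s)\lesssim\lambda(s')e^{\beta z(s)^2|s'-s|}$. As $\beta<1/216$, Fubini's theorem and (d) give

$$\int_{\rm good}\lambda F\,ds\lesssim\int\lambda z^{-3}\,d\kappa\lesssim\Lambda/z_*^2.\tag{k}$$

Integrate (j) over $h>q(t)$, using $z^4\int_z^\infty\varphi=G(z)(1-O(z^{-2}))$. Then integrate over $(x,t)$ and sum over the partition. This yields

$$EW\ge\int_{\rm good}\lambda\big(1-2\theta^2-O(z^{-2})-O(F)\big)\,ds.$$

Now (f) follows from (d), (e) and (k).

*Step 3: pairs of peaks.* Put $Z(C)=U(C)/\sigma(|C|)$. For arcs $C,C'$, let $p_{11},p_{10},p_{01},p_{00}$ be the measures of the four sets into which they divide the circle, with $p_{11}=|C\cap C'|$. Their covariance is $p_{11}p_{00}-p_{10}p_{01}\le p_{11}p_{00}$. If it is positive, then

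$$\operatorname{corr}(Z(C),Z(C'))\le\big(1+(p_{10}+p_{01})(p_{11}^{-1}+p_{00}^{-1})\big)^{-1/2}\le\Big(1+\frac{|C\triangle C'|}{\sigma^2(|C|)}\Big)^{-1/2}.$$

Two peaks cannot each lie in the other's neighborhood. So the values of $Z$ at any two arcs that are both peaks have correlation at most $(1+\varepsilon)^{-1/2}$.

With $\sigma$ and $z$ evaluated at $|C|$, define

$$Q(C)=\{C':|C\triangle C'|\le\sigma^2/z^2\},\qquad\mathcal E(C)=\Big\{\sup_{Q(C)}Z>z-1/z\Big\}.$$

By Brownian scaling, $\sup_{C'\in Q(C)}|Z(C')-Z(C)|$ has mean $O(1/z)$, and each of these differences has standard deviation $O(1/z)$. Hence $Q(C)$ contains at most one peak. If it contains one, then $\mathcal E(C)$ occurs, by (a).

Call $C_1,C_2$ *separated* if all correlations between $Z$ on $Q(C_1)$ and $Z$ on $Q(C_2)$ are at most $1-\varepsilon/4$. This holds if the two cells contain distinct peaks. Put $m(dC)=z^4\sigma^{-4}dx\,dt$. For any arc, the set of $C$ whose cell contains it has $m$-measure $\gtrsim1$. Therefore

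$$EW(W-1)\lesssim\iint_{\rm separated}P\big(\mathcal E(C_1)\cap\mathcal E(C_2)\big)\,m(dC_1)\,m(dC_2).\tag{l}$$

Write $z_1,z_2$ for the values of $z$ at $C_1,C_2$, and $\varrho$ for the largest absolute correlation between the two cells.

Suppose first that $\varrho z_1z_2\le1$. Put $\xi_i=Z(C_i)$ and $y_i=z_i(\xi_i-z_i)$. Regress $Z$ on $(\xi_1,\xi_2)$. On $Q(C_1)$ the coefficients are $1+O(z_1^{-2})$ and $O(1/(z_1z_2))$, and symmetrically on $Q(C_2)$. Let $\tilde Z$ be the residual field. Since $|\xi_i|/z_i\le1+|y_i|/z_i^2$, on the two events we have

$$y_i\ge-T-\frac{|y_1|+|y_2|}8\quad(i=1,2),\qquad T=O(1)+\sum_iz_i\sup_{Q(C_i)}|\tilde Z|.$$

It follows that $y_1+y_2\ge\frac12(|y_1|+|y_2|)-4T$. The variable $T$ is independent of $(y_1,y_2)$, and $Ee^{4T}\lesssim1$ by the inequalities of Jensen and Borell. The density of $(y_1,y_2)$ is at most a constant times $\varphi(z_1)\varphi(z_2)e^{-y_1-y_2}/(z_1z_2)$. Thus

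$$P\big(\mathcal E(C_1)\cap\mathcal E(C_2)\big)\lesssim\frac{\varphi(z_1)\varphi(z_2)}{z_1z_2}.$$

These pairs contribute $O(\Lambda^2)$ to (l).

Suppose next that $\varrho z_1z_2>1$. On the two events, the field $z_1Z(C_1')+z_2Z(C_2')$, $C_i'\in Q(C_i)$, exceeds $z_1^2+z_2^2-2$. Its supremum has mean $O(1)$. By separation, its variance is at most $(2-\varepsilon/4)(z_1^2+z_2^2)$. Borell's inequality gives

$$z_1^4z_2^4\,P\big(\mathcal E(C_1)\cap\mathcal E(C_2)\big)\lesssim\varrho^4z_1^8z_2^8\exp\Big(-\frac{z_1^2+z_2^2}{4-\varepsilon/2}\Big)\lesssim e^{-\gamma z_*^2}\varrho^4\big(\varphi(z_1)+\varphi(z_2)\big).\tag{m}$$

Let $r_i=\min(t_i,1-t_i)\asymp\sigma_i^2$. Take the shorter of $C_i$ and its complement, and double it about its center. If the two doubled arcs are disjoint, then $\varrho^2\lesssim r_1r_2$. Otherwise $\varrho^2\lesssim(r_1\wedge r_2)/(r_1\vee r_2)$, and $x_2$ is confined to a set of measure $O(r_1\vee r_2)$. Hence, uniformly in $C_1$,

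$$\int\varrho^4\,\frac{dx_2\,dt_2}{\sigma_2^4}\lesssim\int_0^{1/2}\Big(r_1^2r_2^2+\frac{(r_1\wedge r_2)^2}{r_1\vee r_2}\Big)\frac{dr_2}{r_2^2}\lesssim1.$$

By (m) and symmetry, these pairs contribute $O(e^{-\gamma z_*^2}\Lambda)$ to (l).

Finally, $P(q)\ge P(W\ge1)\ge EW-\frac12EW(W-1)$. With (f) and the two estimates for (l), this gives

$$P(q)\ge\Lambda\big(1-O(z_*^{-2})-O(\Lambda)\big),$$

and (c) completes the proof. ∎
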